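# How large must a subproblem be to detect the effect of a merge in a Euclidean Steiner tree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Fampa and Anstreicher for the Euclidean Steiner problem in $\mathbb R^d$ bounds the effect of merging a new terminal with an edge by re-optimizing the dual variables on a few edges and fixing the rest. We call such a subproblem *sharp* if its bound increases whenever the minimal tree length does. For $d\ge3$ and almost all positions of $N$ terminals, we show that every edge of every full Steiner topology has a sharp subproblem with $O(dN^{\alpha})$ edges, where $2^{-\lfloor d/2\rfloor\alpha}+2^{-\lceil d/2\rceil\alpha}=1$, and that a constant number of edges suffices on average. The exponent is best possible. It is the binary logarithm of the golden ratio for $d=3$ and is $2/d$ for even $d$. In the plane a linear number of edges can be necessary. For nondegenerate trees with generic terminals we characterize sharpness by a combinatorial count. We also give a different bound, from a conic problem with at most seven edges, that dominates the one implemented by Fampa and Anstreicher and detects every increase on nondegenerate trees.

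## 1. Introduction

The Euclidean Steiner tree problem asks for a shortest network joining given points of $\mathbb R^d$, the *terminals*. The network may branch at extra *Steiner points*. We use the following standard notions [4].

- A *full Steiner topology* on $N$ terminals is an abstract tree whose leaves are the terminals and whose $N-2$ other nodes have degree three. It has $2N-3$ edges.
- The *minimal length* of a topology is the least total edge length over all positions of its Steiner points.
- A tree attaining this length is *nondegenerate* if all its edges have positive length. Its edges then meet at 120 degrees.

Most exact methods for $d\ge3$ descend from the branch-and-bound (B&B) algorithm of Smith [8], which builds topologies one terminal at a time. To *merge* a terminal with an edge $l$, one subdivides $l$ by a new Steiner point and joins that point to the terminal. A merge never decreases the minimal length. Van Laarhoven and Anstreicher [9] added geometric elimination tests to this scheme, Fonseca et al. [3] refined it and proposed an alternative enumeration, and Grodet and Tsuchiya [5] changed the order in which topologies are visited. See [2] for a survey.

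Fampa and Anstreicher [1] showed how to bound the length of a child topology without optimizing it. They take an optimal dual solution of the parent, fix it outside a chosen set of edges, and re-optimize on that set. The resulting bounds eliminate children and guide strong branching. Their subproblems have at most seven edges. Theorems 4 and 5 of [1] prove that, under regularity conditions, the bound increases if $l$ ends at a terminal or is adjacent to an edge that does. For every other edge their subproblem gives no increase, wherever the new terminal lies.

We ask how many edges must be left free so that the bound increases whenever the true length does. We call such a subproblem *sharp*. The question does not appear to have been studied. Let

$$p=\lfloor d/2\rfloor,\qquad q=\lceil d/2\rceil,\qquad \alpha_d=\log_2\beta,\quad\text{where }\beta>1\text{ solves }\beta^{-p}+\beta^{-q}=1. \tag{1}$$

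Thus $\alpha_2=1$, $\alpha_3\approx0.694$, $\alpha_4=1/2$ and $\alpha_5\approx0.406$.

In Section 3 we show that $4dN^{\alpha_d}$ free edges of the parent tree suffice for $d\ge3$ and almost all terminal positions, whether or not the tree is degenerate. Under the same assumptions, the smallest sharp subproblems for all the edges have total size $O(N)$. In Section 4 we characterize sharp subproblems for nondegenerate trees, with generic terminals when $d\ge3$. We deduce that in every dimension $N^{\alpha_d}/4$ free edges can fail to give any increase, even if they are chosen after seeing the new terminal.

In Section 5 we avoid this obstruction. Instead of fixing the dual variables on a branch of the tree, we replace the branch by one straight edge of the same length. This gives a problem with at most seven edges whose bound dominates the one implemented in [1]. On nondegenerate trees it increases by an explicit amount that does not depend on $N$ or $d$.

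Two older ideas are used. Our motions are the parallel redrawings of rigidity theory [10], which also underlie localization from bearings [11]. The classical counts there assume generic positions for all nodes, which the 120 degree condition rules out. Straightening a branch is a form of Melzak's construction [6]. Rubinstein, Weng and Wormald [7] turned that construction into lower bounds in $\mathbb R^d$, and [5] evaluates such a bound separately for each child. What is new in Section 5 is the constant-size problem built from the parent's solution, its comparison with [1], and its guaranteed increase.

*Notation.* We write $vw$ for an edge directed from $v$ to $w$. Sums over edges count each edge once. The *branch* $T_{vw}$ consists of $vw$ and all edges beyond $w$. A subspace of $\mathbb R^d$ is *defined over* a field $K\subset\mathbb R$ if it has a basis in $K^d$.

## 2. The blind set of a subproblem

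Let $T$ be a full Steiner topology on $N\ge4$ terminals in $\mathbb R^d$, $d\ge2$. A *placement* $y$ assigns a point $y_v$ to each node, with $y_t=c_t$ prescribed at each terminal $t$. Put $s_{vw}=y_w-y_v$. The problem of minimizing $\sum_e\|s_e\|$ has the dual

$$\text{(D)}\qquad \max\sum_{vt:\ t\text{ terminal}}c_t^Tx_{vt}\quad\text{s.t.}\quad \sum_wx_{vw}=0\ \ (v\text{ Steiner}),\qquad \|x_e\|\le1,$$

where $x_{wv}=-x_{vw}$; see [1]. Fix an optimal placement $\bar y$ and an optimal solution $x$ of (D), with common value $z$. Let $\lambda_e=\|\bar s_e\|$. The balance equations give $\sum_ex_e^Ts_e=z$ for every placement. Hence $\bar s_e=\lambda_ex_e$, and $\|x_e\|=1$ whenever $\lambda_e>0$. Define

$$g_e(s)=\|s\|-x_e^Ts .$$

This function is nonnegative, convex and positively homogeneous. If $g_e(s)=0$ then $s$ is a nonnegative multiple of $x_e$, and the converse holds when $\|x_e\|=1$.

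Now merge a new terminal $c$ with the edge $l=ab$, and let $y_0$ be the position of the new Steiner point. Choose a set $E$ of edges of $T$ containing $l$. The subproblem of [1] is the dual of the child problem with the variables outside $E$ fixed at $x$. It has $|E|+2$ free edges. By the minimax theorem, fixing a dual variable replaces $\|s_e\|$ by $x_e^Ts_e$ in the primal objective. The value of the subproblem is therefore

$$z_E(c)=z+\inf_{y,\,y_0}\Big\{\|c-y_0\|+g_{ab}(y_0-y_a)+g_{ab}(y_b-y_0)+\sum_{e\in E\setminus\{l\}}g_e(s_e)\Big\}. \tag{2}$$

It is nondecreasing in $E$. When $E$ contains all edges it equals $z^+(c)$, the minimal length of the child.

The *blind set* of $E$ is $B(E)=\{c:z_E(c)=z\}$. We call $E$ *sharp* if $z^+(c)=z$ for all $c\in B(E)$, and we let $\sigma(l)$ be the least size of a sharp set. Let $\bar l$ denote the segment $[\bar y_a,\bar y_b]$.

For any edge set $F$, a *redrawing* of $F$ is a placement with $g_e(s_e)=0$ for all $e\in F$. A *motion* of $F$ is a family of vectors $\eta_v$, zero at the terminals, with $\eta_w-\eta_v\in\mathbb Rx_{vw}$ for all $vw\in F$. If $y$ is a redrawing then $y-\bar y$ is a motion. If $T$ is nondegenerate then $\bar y+\eta$ is a redrawing for every sufficiently small motion $\eta$.

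We call $F$ *rigid* if every motion vanishes at all endpoints of its edges. In a nondegenerate tree the set of all edges is rigid, since a motion that vanishes at two neighbors of a Steiner point also vanishes at that point.

**Lemma 1.** *If $y$ is a redrawing of $E$ then $[y_a,y_b]\subset B(E)$. If $E$ is rigid then $B(E)=\bar l$ and $E$ is sharp.*

**Proof.** For $c\in[y_a,y_b]$, taking $y_0=c$ makes every term of the infimum in (2) zero. In particular $z^+(c)=z$ on $\bar l$.

Let $E$ be rigid. Regard $G(y)=\sum_{e\in E}g_e(s_e)$ as a function of the Steiner points met by $E$. It is convex with unique minimizer $\bar y$, so its level sets are bounded. By subadditivity of $g_{ab}$, the expression in braces in (2) is at least $\|c-y_0\|+G(y)$. Hence the infimum is attained. If it is zero then $y_0=c$, $y_a=\bar y_a$ and $y_b=\bar y_b$, and both $c-\bar y_a$ and $\bar y_b-c$ are nonnegative multiples of $x_{ab}$. Thus $c\in\bar l$. ∎

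The terminals are *generic* if their $dN$ coordinates are algebraically independent over $\mathbb Q$. This excludes only a set of measure zero. For an edge set $F$, let $K(F)$ be the field generated by the coordinates of the vectors $x_e$, $e\in F$.

**Lemma 2.** *Assume that $d\ge3$ and the terminals are generic, or that $d=2$ and $T$ is nondegenerate. Then no $x_e$ is zero. Moreover, let $uv$ and $vw$ be distinct edges, and let $Q$ be a proper subspace that contains $x_{uv}$ and is defined over $K(T_{vu})$. Then $x_{vw}\notin Q$.*

**Proof.** For $d=2$ this is the 120 degree condition. Let $d\ge3$ and $U=\{e:\lambda_e>0\}$. All terminals are obtained from one of them by adding vectors $\lambda_ex_e$ along paths. So $K(T)$ has transcendence degree at least $d(N-1)-|U|$.

List the edges in $N-1$ steps. The first step lists any one edge. Each later step selects a Steiner point with exactly one listed edge, whose incoming vector we call $x'$, and lists the other two edges. Their outgoing vectors are $\xi$ and $x'-\xi$. Each step thus adjoins the coordinates of a single vector to the field. If a step lists $j$ edges of $U$, give it an *allowance* of $d-j$. The allowances sum to $d(N-1)-|U|$.

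If $j\le1$, the step raises the transcendence degree by at most its allowance, because the vectors on $U$ have norm one. If $j=2$ then $\|\xi\|^2=1$ and $2x'^T\xi=\|x'\|^2$. The allowance is again respected unless $x'=0$, in which case it is exceeded by at most one.

A step that lists a zero vector does not enlarge the field. If it is the first step, or lists two zero vectors, it falls short of its allowance by $d\ge3$, and it supplies a zero incoming vector to at most two later steps. Otherwise it falls short by at least $d-1\ge2$, and it supplies a zero incoming vector to at most one later step. So a zero vector would make the transcendence degree of $K(T)$ less than the sum of the allowances, which is impossible. It follows that no $x_e$ is zero, and that every step of every such listing meets its allowance exactly.

Now list $uv$ first, then the rest of $T_{vu}$, and then take the step at $v$. Suppose that $x_{vw}\in Q$. Then both new vectors lie in $Q$. Choose a nonzero vector $k\perp Q$ with coordinates in $K(T_{vu})$. It is orthogonal to $x'=x_{uv}\ne0$, so $k$ and $x'$ are independent. Thus $k^T\xi=0$ is an additional independent linear equation. The linear equations leave an affine space of dimension at least $d-2\ge1$, on which the unit norm equation, if present, is still nontrivial. The step therefore falls short of its allowance, a contradiction. ∎

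Applying Lemma 2 to the span of the earlier vectors along a path shows that its hypotheses imply the following condition.

**(I)** The vectors $x_e$ along any path of at most $d$ edges are linearly independent.

For a nondegenerate tree in $\mathbb R^3$, condition (I) says that no three consecutive edges of a path are coplanar.

## 3. Small sharp subproblems

Condition (I) lets us enlarge rigid sets. Let $F$ be rigid, and consider a path of at most $d$ edges each of whose ends is a terminal or is met by $F$. A motion of the union vanishes at both ends. Its increments along the path are multiples of independent vectors and sum to zero, so they all vanish. Hence the union is rigid.

**Theorem 3.** *Assume (I), as is the case for generic terminals when $d\ge3$. Then $\sigma(l)\le4dN^{\alpha_d}$ for every edge $l$.*

**Proof.** Write $\alpha=\alpha_d$ and root $T$ at a terminal. For any other node $v$, let $N_v$ be the number of terminals in the subtree at $v$. At each Steiner point call a child with the smaller value *light* and the other child *heavy*.

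For a terminal $v$ put $F_v=\emptyset$ and $t(v)=1$. From a Steiner point $v$ take two downward walks. The first has $p$ steps and starts with the light child. The second has $q$ steps and starts with the heavy child. All later steps go to light children, and a walk stops early if it reaches a terminal. Let $v'$ and $v''$ be the ends of the walks. Let $F_v$ consist of the two walks together with $F_{v'}$ and $F_{v''}$, and put $t(v)=t(v')+t(v'')$. The walks form a path of at most $d$ edges, so by induction $F_v$ is rigid and $|F_v|\le d\,(t(v)-1)$.

We claim that $t(v)\le2N_v^\alpha$. This is clear at terminals. Let the children of $v$ have $N_1\le N_2$ terminals in their subtrees. Then

$$t(v')\le2\,(2^{1-p}N_1)^\alpha,\qquad t(v'')\le2\,(2^{1-q}N_2)^\alpha .$$

For a walk of full length this follows by induction, since each light step at least halves the number of terminals. For a walk that stops early the left side is $1$. The right side is at least $1$, because (1) gives $\beta^{-p}\ge1/2$ and hence $\beta^{q-1}\le\beta^p\le2$. By (1) and concavity,

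$$t(v)\le2\big[\beta^{-p}(2N_1)^\alpha+\beta^{-q}(2N_2)^\alpha\big]\le2\big(2\beta^{-p}N_1+2\beta^{-q}N_2\big)^\alpha\le2(N_1+N_2)^\alpha .$$

The last step uses $\beta^{-p}\ge1/2$ and $N_1\le N_2$. This proves the claim.

The set $E=\{l\}\cup F_a\cup F_b$ is rigid and has at most $1+2d(2N^\alpha-1)$ edges. It is sharp by Lemma 1. ∎

Branching requires a subproblem for every edge, so their total size also matters.

**Theorem 4.** *Assume $d\ge3$ and (I). Then $\sum_l\sigma(l)\le191N$.*

**Proof.** Use the preceding construction with $p=1$ and $q=2$, whatever the dimension, and put $\gamma=\alpha_3$. Then $|F_v|\le6N_v^\gamma-3$. For a Steiner point $v$, let $m_v$ be the number of terminals in the subtree at its light child. Put $m_v=0$ for terminals.

If the heavy child $w$ of $v$ is a Steiner point, the two walks end at the light children of $v$ and $w$. Hence $|F_v|\le6(m_v^\gamma+m_w^\gamma)$. This also holds when $w$ is a terminal, since then $|F_v|=2$.

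If one light subtree properly contains another, it has at least twice as many terminals. So the light subtrees with $2^j\le m_v<2^{j+1}$ are disjoint, and

$$\sum_v|F_v|\le12\sum_vm_v^\gamma\le12N\sum_{j\ge0}2^{-j(1-\gamma)}<63N .$$

Finally, sum $\sigma(ab)\le1+|F_a|+|F_b|$ over the $2N-3$ edges. Each Steiner point occurs three times. ∎

## 4. A counting criterion and a matching lower bound

In this section $T$ is nondegenerate. Except in Theorem 8, the terminals are also generic if $d\ge3$. Thus Lemma 2 applies, and by Lemma 1 we have $z^+(c)>z$ exactly when $c\notin\bar l$.

Fix $l=ab$ and $E\ni l$, and direct all other edges away from $l$. We regard $l$ as the edge entering both $a$ and $b$. Define *ranks* of nodes and edges, starting from the terminals, by

$$\rho(v)=\begin{cases}d&v\text{ a terminal},\\ \min\{d,\ r(vw)+r(vw')\}&v\text{ has children }w,w',\end{cases}\qquad r(vw)=\begin{cases}\max\{0,\rho(w)-1\}&vw\in E,\\0&vw\notin E.\end{cases}$$

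Let $V_v$ be the space of values $\eta_v$ taken by motions of the part of $E$ below $v$. Put $A_{vw}=V_w+\mathbb Rx_{vw}$ if $vw\in E$, and $A_{vw}=\mathbb R^d$ otherwise. Then $V_v=\{0\}$ at a terminal and $V_v=A_{vw}\cap A_{vw'}$ at a Steiner point.

The space $A_{vw}$ contains $x_{vw}$ and is defined over $K(T_{vw})$. By Lemma 2, if it is proper then it contains neither of the other two dual vectors at $v$. Consequently, for the edge $uv$ entering any node $v$,

$$V_v\ne\mathbb R^d\ \Longrightarrow\ x_{uv}\notin V_v. \tag{3}$$

**Lemma 5.** *For every node $v$, $\dim V_v=d-\rho(v)$. Moreover, if $uv$ enters $v$ and $Q$ is a subspace containing $x_{uv}$ and defined over $K(T_{vu})$, then*

$$\dim(Q\cap V_v)\le\max\{0,\ \dim Q-\rho(v)\}. \tag{4}$$

**Proof.** We use induction from the terminals, where both statements are clear. Let $v$ have children $w$ and $w'$. By (3) and induction, $\dim A_{vw}=d-r(vw)$, and likewise for $w'$. Hence $\dim V_v\ge d-\rho(v)$. The reverse inequality is (4) with $Q=\mathbb R^d$, so it remains to prove (4).

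Let $Q'$ be defined over $K(T_{wv})$, and suppose that either $Q'=\mathbb R^d$ or $x_{vw}\notin Q'$. We claim that

$$\dim(Q'\cap A_{vw})\le\max\{0,\ \dim Q'-r(vw)\}. \tag{5}$$

This is immediate if $Q'=\mathbb R^d$ or $r(vw)=0$. Otherwise put $Q''=Q'+\mathbb Rx_{vw}$. Since $\rho(w)=r(vw)+1$, inequality (4) at $w$ bounds $\dim(Q''\cap V_w)$ by the right side of (5). Also
$$Q''\cap A_{vw}=(Q''\cap V_w)+\mathbb Rx_{vw}.$$
The space $Q'\cap A_{vw}$ is a proper subspace of this one, since it omits $x_{vw}$. This proves (5).

By Lemma 2 we may apply (5) with $Q'=Q$. Next apply the corresponding inequality for $w'$ with $Q'=Q\cap A_{vw}$. This space is defined over $K(T_{w'v})$. If it is proper then one of $Q$ and $A_{vw}$ is proper, and that one omits $x_{vw'}$ by Lemma 2. The two inequalities together give (4). ∎

**Theorem 6.** *Let $T$ be nondegenerate, with generic terminals if $d\ge3$. Then $E$ is sharp if and only if*

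$$\rho(a)+\rho(b)\ge d+1 .$$

*If $\rho(a)\le1$ and $\rho(b)\le1$, then $B(E)$ contains a ball about the midpoint of $\bar l$.*

**Proof.** Suppose that $\rho(a)+\rho(b)\ge d+1$. Delete from $E$ every edge of rank zero, together with all edges below it. This changes neither $\rho(a)$, $\rho(b)$ nor the ranks of the remaining edges. It suffices to show that the remaining set is rigid, so we now take the spaces $V_v$ with respect to that set.

The space $Q=V_a+\mathbb Rx_{ab}$ is defined over $K(T_{ba})$ and has dimension at most $d-\rho(a)+1\le\rho(b)$. By (4), $Q\cap V_b=\{0\}$. So every motion has $\eta_b=0$, and by symmetry $\eta_a=0$. If $vw$ is a remaining edge and $\eta_v=0$, then $\eta_w\in V_w\cap\mathbb Rx_{vw}$. Since $\rho(w)\ge2$, this intersection is zero by (3). Thus the set is rigid.

Suppose instead that $\rho(a)+\rho(b)\le d$. Then $V_a\times V_b$ has dimension at least $d$, while $\eta_b-\eta_a\in\mathbb Rx_{ab}$ imposes $d-1$ equations. So some motion of $E$ is nonzero at $a$ or $b$, say at $a$. For small $\varepsilon>0$, both points $\bar y_a\pm\varepsilon\eta_a$ lie in $B(E)$ by Lemma 1. One of them is outside $\bar l$, so $E$ is not sharp.

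Finally let $\rho(a),\rho(b)\le1$. Lemma 5 and (3) give $V_a+\mathbb Rx_{ab}=V_b+\mathbb Rx_{ab}=\mathbb R^d$. We can therefore choose a motion $\eta$, depending linearly on $\xi\in\mathbb R^d$, with $\eta_a,\eta_b\in\xi+\mathbb Rx_{ab}$. For small $\xi$, the placement $y=\bar y+\eta$ is a redrawing, and $[y_a,y_b]$ contains the midpoint of $\bar l$ translated by $\xi$. Lemma 1 completes the proof. ∎

The subproblems analyzed in the proofs of Theorems 4 and 5 of [1] have rank pairs $(d,0)$ and $(0,d-1)$. Neither is sharp, which explains why those proofs must exclude certain positions of the new terminal.

In the plane, $\rho(v)=2$ only when $E$ contains every edge below $v$. A sharp set must then contain one whole side of $l$. Taking a topology whose Steiner points form a path gives $\sum_l\sigma(l)=\Omega(N^2)$, so Theorem 4 fails for $d=2$.

For $N=2^{h+1}$, the *balanced topology* consists of two complete binary trees of height $h$ whose roots are joined by a *central edge*. It is nondegenerate for a nonempty open set of terminal positions. To see this, draw it with positive lengths and 120 degree angles. The unit edge directions are feasible in (D), so the drawing is optimal, and by rigidity it is the only optimal placement. By compactness, optimal placements for nearby terminals are close to it.

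**Theorem 7.** *Let $T$ be balanced and nondegenerate, with generic terminals if $d\ge3$, and let $l$ be its central edge. There is a ball about the midpoint of $\bar l$ that lies in $B(E)$ for every $E$ with $|E|\le N^{\alpha_d}/4$. In particular $\sigma(l)>N^{\alpha_d}/4$.*

**Proof.** Let $t_E(v)$ be the number of terminals reached from $v$ by downward paths in $E$. We claim that if $v$ has height $i$ and $\rho(v)\ge1$, then

$$t_E(v)\ge\beta^{\,i+\rho(v)-d}.$$

Equality holds at terminals. Let the two edges leaving a Steiner point $v$ have ranks $r$ and $r'$. By induction, an edge of rank $r\ge1$ contributes at least $\beta^{\,i+r-d}$ terminals. This proves the claim when only one rank is positive. When both are positive we need

$$\beta^r+\beta^{r'}\ge\beta^{\min\{d,\,r+r'\}}.$$

After lowering $r$ and $r'$ if their sum exceeds $d$, this becomes $\beta^{-r}+\beta^{-r'}\ge1$ for integers with $r+r'\le d$. By monotonicity and convexity the left side is at least $\beta^{-p}+\beta^{-q}=1$. The claim follows.

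If $\rho(a)\ge2$ or $\rho(b)\ge2$, we obtain

$$|E|>\beta^{\,h+2-d}=N^{\alpha_d}\beta^{1-d}\ge N^{\alpha_d}/4,$$

since $\beta^{d-1}\le\beta^{2p}\le4$. So every set $E$ in the statement has $\rho(a),\rho(b)\le1$. Intersect the finitely many balls given by Theorem 6. ∎

Theorem 6 also lets us compute $\sigma(l)$ from the topology alone. Working upward from the terminals, one records for each branch the fewest edges that achieve at least each rank. Table 1 gives the resulting values for the central edge.

**Table 1.** Least size of a sharp set in the setting of Theorem 7

| $N$ | Edges in $T$ | $d=2$ | $d=3$ | $d=4$ |
|---:|---:|---:|---:|---:|
| 16 | 29 | 22 | 13 | 10 |
| 64 | 125 | 94 | 39 | 24 |
| 256 | 509 | 382 | 107 | 52 |
| 1024 | 2045 | 1534 | 285 | 108 |

Sharpness says nothing about the amount of the increase. The next result shows that Theorem 3 cannot be strengthened to guarantee a fixed fraction of it.

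**Theorem 8.** *Let $d\ge2$ and $\varepsilon>0$, and let $l$ be the central edge of the balanced topology. For a nonempty open set of positions of the terminals and of $c$,*
$$z_E(c)-z<\varepsilon\,\big(z^+(c)-z\big)\qquad\text{for all }E\text{ with }|E|\le N-2 .$$

**Proof.** Start with a nondegenerate drawing in a plane. Each side of $l$ has $N-2$ edges, so no such $E$ contains a whole side. Its ranks for $d=2$ thus satisfy $\rho(a),\rho(b)\le1$. By the proof of Theorem 6 there is a point $c\notin\bar l$ in the plane such that each $E$ has a redrawing with $c\in[y_a,y_b]$. With $y_0=c$, these redrawings make the expression in braces in (2) zero, whereas $z^+(c)>z$.

Now perturb the terminals and $c$ in $\mathbb R^d$, keeping the Steiner points of these redrawings fixed. The vectors $x_e$, the values $z$ and $z^+(c)$, and the finitely many expressions in braces all vary continuously. ∎

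## 5. A sharp bound with seven edges

The lower bounds above arise because fixed dual vectors cannot turn. However, rotating all the dual vectors of a branch together preserves its internal balance equations and norm constraints. We now use this freedom. We drop the assumptions of Section 4.

Let $v$ be a Steiner endpoint of $l$, and let $vw\ne l$. Let $L_{vw}=\sum_{e\in T_{vw}}\lambda_e$, and write $x_{vw}=\omega u$ with $\omega\ge0$ and $\|u\|=1$. With $\eta_v=y_v-\bar y_v$, define

$$\phi_{vw}(y_v)=\begin{cases}\|c_w-y_v\|&w\text{ a terminal},\\ \|L_{vw}u-\omega\eta_v\|&\text{otherwise}.\end{cases}$$

If $\lambda_{vw}>0$, this is in both cases the distance from $y_v$ to the point $c'_w=\bar y_v+L_{vw}x_{vw}$, reached by straightening the branch along its first edge. For a nondegenerate branch $c_w'$ is an iterated equilateral point, and the second inequality below is of the kind proved in [7]. Our proof also covers degenerate branches.

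**Lemma 9.** *For every placement,*
$$\sum_{e\in T_{vw}}x_e^Ts_e=L_{vw}-x_{vw}^T\eta_v\ \le\ \phi_{vw}(y_v)\ \le\ \sum_{e\in T_{vw}}\|s_e\| .$$

**Proof.** For any matrix $R$, the balance equations give

$$\sum_{e\in T_{vw}}(Rx_e)^Ts_e=\sum_{e\in T_{vw}}\lambda_e\,x_e^TRx_e-(Rx_{vw})^T\eta_v. \tag{6}$$

Taking $R=I$ gives the equality. Both inequalities are clear if $w$ is a terminal. Otherwise the first follows by taking the inner product with $u$.

For the second, let $u'$ be any unit vector. Let $R$ rotate a plane containing $u$ and $u'$ so that $Ru=u'$, and fix the orthogonal complement of that plane. Then $\xi^TR\xi\ge u^Tu'$ for all unit vectors $\xi$. By (6), the length of the branch is at least $u'^T(L_{vw}u-\omega\eta_v)$. Maximize over $u'$. ∎

Define

$$\hat z(c)=\min\Big\{\|c-y_0\|+\|y_0-y_a\|+\|y_b-y_0\|+\sum_{vw}\phi_{vw}(y_v)\Big\}, \tag{7}$$

where the sum runs over the two or four edges adjacent to $l$. The variables are $y_0$ and the positions of the Steiner endpoints of $l$. This is a sum of at most seven norms, the size of the largest subproblem in [1]. The numbers $L_{vw}$ for all edges are found in $O(N)$ operations and do not depend on $c$.

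The bound implemented in [1] is $z_{E_0}(c)$, where $E_0$ consists of $l$ and the adjacent edges that end at terminals.

**Theorem 10.** *Let $\delta$ be the distance from $c$ to $\bar l$.*

1. *Always $z_{E_0}(c)\le\hat z(c)\le z^+(c)\le z+\delta$.*
2. *If $T$ is nondegenerate, or $d\ge3$ and the terminals are generic, then $\hat z(c)>z$ whenever $\delta>0$.*
3. *If $l$ and its adjacent edges have positive length, then*
$$\hat z(c)-z\ \ge\ \frac{3\delta^2}{8(z+\delta)}\ \ge\ \frac{3\,(z^+(c)-z)^2}{8\,z^+(c)} .$$
4. *If $d=2$ and $T$ is nondegenerate, then $\hat z(c)=z^+(c)$ for all $c$ in a neighborhood of $\bar l$.*

**Proof.** *Part 1.* The first two inequalities follow from Lemma 9. For the third, join $c$ to its nearest point on $\bar l$.

*Part 2.* The terms of (7) are bounded below by $0$, $x_{ab}^T(y_0-y_a)$, $x_{ab}^T(y_b-y_0)$ and $L_{vw}-x_{vw}^T\eta_v$, respectively. These lower bounds sum to $z$. If $\hat z(c)=z$, all of them are attained at a minimizer. Then $\eta_v\in\mathbb Rx_{vw}$ for both edges leaving a Steiner endpoint $v$ of $l$. Their dual vectors are independent, by the angle condition or by (I), so $\eta_v=0$. The first three equalities now give $c=y_0\in\bar l$.

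*Part 3.* Take a minimizer of (7). Let $s_i$ range over the vectors $y_0-y_a$, $y_b-y_0$ and $c'_w-y_v$. Let $x_i$ be the corresponding unit vectors $x_{ab}$, $x_{ab}$ and $x_{vw}$. As in Part 2, $\sum_ix_i^Ts_i=z$. Put $\tau_0=\|c-y_0\|$ and $\tau_i=\big\|s_i-\|s_i\|x_i\big\|$. Then
$$\tau_i^2=2\|s_i\|\big(\|s_i\|-x_i^Ts_i\big),$$
and the Cauchy–Schwarz inequality gives

$$\tau:=\tau_0+\sum_i\tau_i\le\sqrt{2\,\hat z(c)\,\big(\hat z(c)-z\big)}. \tag{8}$$

Suppose that $a$ is a Steiner point, and let $1$ and $2$ index the edges leaving it. Then $\eta_a$ is within $\tau_1$ of the line $\mathbb Rx_1$ and within $\tau_2$ of the line $\mathbb Rx_2$. These lines meet at 60 degrees. The angles $\theta_1,\theta_2\in[0,\pi/2]$ that a nonzero $\eta_a$ makes with them have sum at least $\pi/3$, so $\sin\theta_1+\sin\theta_2\ge\sqrt3/2$. Therefore

$$\|\eta_a\|\le\tfrac2{\sqrt3}(\tau_1+\tau_2). \tag{9}$$

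If $a$ is a terminal then $\eta_a=0$. In either case, writing $c=\bar y_a+\eta_a+(y_0-y_a)+(c-y_0)$ shows that $c$ is within $2\tau/\sqrt3$ of the ray from $\bar y_a$ through $\bar y_b$. The same holds with $a$ and $b$ exchanged. The larger of these two distances is $\delta$, so $\delta^2\le4\tau^2/3$. Both stated inequalities now follow from (8) and Part 1, since $\delta^2/(z+\delta)$ is increasing in $\delta$.

*Part 4.* By Part 1, (8) and (9), the displacements $\eta_a$ and $\eta_b$ tend to zero with $\delta$. It therefore suffices to place each branch $T_{vw}$ with length $\|c'_w-y_v\|$ when $y_v$ is close to $\bar y_v$.

Let $R$ be the rotation taking $x_{vw}$ to the direction of $c'_w-y_v$. It is close to the identity. Working from the terminals up to $w$, place each Steiner point at the intersection of the lines through its two children with the rotated directions $Rx_e$. By continuity each edge vector below $w$ is a positive multiple of its $Rx_e$.

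For the moment place $v$ at $y'=y_w-Rx_{vw}$. In the plane $\xi^TR\xi$ has the same value for all unit vectors $\xi$. So by (6) the branch has length $(Rx_{vw})^T(c'_w-y')$. By Lemma 9 this is at least $\|c'_w-y'\|$, and hence $c'_w-y'$ is parallel to $Rx_{vw}$. Thus $y_w$, $c'_w$ and $y_v$ lie on one line with that direction, and by continuity $y_w-y_v$ is a positive multiple of $Rx_{vw}$. Moving $v$ to $y_v$ and applying (6) again gives the length $(Rx_{vw})^T(c'_w-y_v)=\|c'_w-y_v\|$. ∎

## 6. Conclusion

For fixed $d\ge3$ and generic terminals, a subproblem obtained by fixing dual variables needs on the order of $N^{\alpha_d}$ edges in the worst case to detect every increase caused by a merge, although a constant number suffices on average. For nondegenerate planar trees, both the worst case and the average can be linear in $N$. Allowing whole branches of the dual solution to rotate removes the obstruction with a problem of at most seven edges.

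All of these results assume an exact optimal solution of the parent problem. We have not run computational experiments, so the effect of the bound (7) on the size of B&B trees remains to be measured.
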